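# Stereological unfolding without the Poisson assumption: minimax rates and discrepancy principles for packings of balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wicksell and Spektor–Lord–Willis problems are studied for non-overlapping balls, without independence or mixing assumptions. For every finite packing cut by an isotropic uniform random plane, the noise caused by sectioning has exactly the variance it would have if the balls were cut independently. For a random line, the variance is at most twice that value. We then consider stationary packings with radii in a compact subinterval of $(0,1)$, whose size-class counts in a ball of radius $R$ have variance $O(R^\kappa)$, $3\le\kappa<6$. The minimax rate (in probability) under source conditions is determined, apart from a logarithmic gap for planes at $\kappa=4$. It equals the Poisson rate at every smoothness if $\kappa<4$ for planes or $\kappa\le5$ for lines, and neither threshold can be raised. Strictly below the thresholds, the weighted discrepancy principle designed for Poisson data keeps its rates, and a rule based on two independent probes attains the exact minimax rate adaptively, in probability.

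*Key words and phrases.* Adaptive estimation, discrepancy principle, hard spheres, stereology, Wicksell's problem.

## 1. Introduction

Let $B(x_j,r_j)$ be open balls in $\mathbb R^3$ with radii in $(0,1]$, hidden in an opaque medium. The family is called a *packing* if the balls are pairwise disjoint. The medium is examined with a flat probe $T$ of dimension $q$. This is a plane ($q=2$) in the problem of Wicksell (1925) and a line ($q=1$) in the Spektor–Lord–Willis (SLW) problem. Put $m=3-q$, and let $\mathbb B_L$ be the ball of radius $L$ about the origin.

Throughout, $T$ is an isotropic uniform random probe through $\mathbb B_L$, independent of the balls. Thus $T=V+p$, where $V$ is a uniformly distributed $q$-dimensional subspace and $p$ is uniform in $V^\perp\cap\mathbb B_L$. Let $t_j$ be the projection of $p-x_j$ on $V^\perp$. The $j$th ball is hit if $|t_j|<r_j$, and its profile in $T$ then has radius $Y_j=(r_j^2-|t_j|^2)^{1/2}$. A ball contained in $\mathbb B_L$ is hit with probability $(r_j/L)^m$. Given that it is hit, $Y_j$ has the distribution $Q(r_j,\cdot)$, where
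$$Q(r,(y,1])=(1-y^2/r^2)_+^{m/2}.$$
We write $Q\phi(r)=\int\phi(y)Q(r,\mathrm dy)$.

The observer records the profiles with centres in $T\cap\mathbb B_L$. With $c_1=2$ and $c_2=\pi$, the size of the experiment and its mean are
$$N=c_m|T\cap\mathbb B_L|,\qquad n=E(N)=\tfrac43\pi L^q .$$
The distribution of $N/n$ is concentrated on $(0,3/2]$ and does not depend on $L$.

For a stationary medium, the object of interest is the function $f$ such that $f(r)\,\mathrm dr$ is the mean number of centres per unit volume with radius in $\mathrm dr$. Write $f\,\mathrm dr=h\,\mathrm d\mu_X$ and define the folding operator $\mathcal K:L^2(\mu_X)\to L^2(\mu_Y)$ by
$$\int\phi\,\mathcal Kh\,\mathrm d\mu_Y=\int r^mQ\phi(r)f(r)\,\mathrm dr .$$
We use the same dominating measures and singular value decompositions (SVD) as Szkutnik (2024), due to Johnstone and Silverman (1991) and Dudek and Szkutnik (2008):

| | Wicksell ($m=1$) | SLW ($m=2$) |
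|---|---|---|
| $\mathrm d\mu_X$ | $(4r)^{-1}\mathrm dr$ | $r\,\mathrm dr$ |
| $\mathrm d\mu_Y$ | $4\pi^{-1}(1-y^2)^{1/2}\mathrm dy$ | $y\,\mathrm dy$ |
| $\sigma_i$ | $\pi/(8\sqrt i)$ | $2/(\pi(2i-1))$ |
| $v_i(r)$ | $4\sqrt i\,r^2P^{0,1}_{i-1}(2r^2-1)$ | $2\sin((2i-1)\pi r^2/2)$ |
| $u_i(y)$ | $U_{2i-1}(y)$ | $2\cos((2i-1)\pi y^2/2)$ |

Here $P_i^{0,1}$ are Jacobi polynomials and $U_i$ are Chebyshev polynomials of the second kind. In both problems,
$$r^mQu_i(r)=\sigma_iv_i(r),\qquad \sigma_i\asymp i^{-m/2}.\tag{1.1}$$
Put $\mu_i=\langle h,v_i\rangle$ and $Z_i=N^{-1}\sum u_i(Y_j)$, with the sum taken over the recorded profiles. Smoothness is measured by the source condition
$$h\in\mathcal F_{\nu,\rho}=\Big\{h:\sum_i\sigma_i^{-2\nu}\mu_i^2\le\rho^2\Big\},\qquad s:=m\nu/2>0.$$

If the centres form a Poisson process and carry independent radii, then, given $T$, the recorded radii form a Poisson process with intensity $N\mathcal Kh$. The $Z_i$ have means $\sigma_i\mu_i$ and variances $\langle\mathcal Kh,u_i^2\rangle/N$, and the benchmark rate for the squared $L^2(\mu_X)$ error is
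$$n^{-2s/(2s+m+1)}.\tag{1.2}$$
Szkutnik (2024), improving on Mika and Szkutnik (2021), showed that a weighted discrepancy principle (DP) comes arbitrarily close to this exponent without knowledge of $\nu$.

Poisson balls overlap, however, and solid particles do not. In a dense material the sizes and positions constrain each other, and positional order may extend over the whole specimen. A single plane has only three random parameters, which have to serve for all the balls that it hits. It is therefore not clear that the Poisson theory applies to such data.

The goal of this article is to find out when it does. The main observation, Theorem 2.1, is that disjointness alone controls the noise due to sectioning, whatever the arrangement of the balls. The remaining question is whether the balls that are hit are representative of the medium. This can be answered in terms of the variance of counts in large regions. The resulting minimax rates and adaptive procedures are given in Section 2. Section 3 contains examples and Section 4 a discussion. Proofs are deferred to Section 5.

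Earlier results on optimal rates concern independent or Poisson data. For Wicksell's problem they include Hall and Smith (1988), Groeneboom and Jongbloed (1995), Golubev and Levit (1998) and Antoniadis et al. (2001). For the SLW problem, see Dudek and Szkutnik (2008) and Ćmiel et al. (2018). The integral equation for the *mean* is known to hold for general stationary media (Mecke and Stoyan, 1980) and for fixed configurations with a random probe (Jensen, 1984). Sampling errors of stereological ratio estimators were studied by Davy and Miles (1977). The closest result on dependent data that we know is Heinrich (2007). It gives limit laws for estimators of the distribution function when the centres are Brillinger-mixing and the radii are independent. Hug et al. (2014) treat Poisson balls of which only the union is visible. We know of no earlier minimax or adaptivity result for packings.

## 2. Section noise and spectral filter estimators

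The first result involves no model for the medium. Let $J$ be the set of indices of the balls that are contained in $\mathbb B_L$ and hit by $T$.

**Theorem 2.1.** *Fix a finite packing in $\mathbb B_L$ and functions $\phi_j\in L^2(Q(r_j,\cdot))$. Put*
$$\xi=\sum_{j\in J}\big(\phi_j(Y_j)-Q\phi_j(r_j)\big),\qquad \Sigma=\sum_j\Big(\frac{r_j}L\Big)^m\Big(Q(\phi_j^2)(r_j)-(Q\phi_j(r_j))^2\Big).$$

(i) *If $T$ is a plane and $j\ne j'$, then, conditionally on $j,j'\in J$, the radii $Y_j$ and $Y_{j'}$ are independent with distributions $Q(r_j,\cdot)$ and $Q(r_{j'},\cdot)$. In particular, $E(\xi^2)=\Sigma$.*

(ii) *If $T$ is a line, then $E(\xi^2)\le2\Sigma$.*

The number $\Sigma$ is the variance that $\xi$ would have if each ball were examined with its own independent probe. The balls may touch, and their radii may be arbitrarily unequal.

As a first consequence, one plane suffices to recover the size distribution of the balls that it hits. Let $\Lambda(x)=\#\{j\in J:r_j>x\}$ and
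$$\phi_x(y)=\frac2\pi\Big(\frac{x}{\sqrt{y^2-x^2}}+\arccos\frac xy\Big)\mathbf 1(y>x).$$

**Corollary 2.2.** *Let $T$ be a plane, $M\ge2$, and $\hat\Lambda(x)=\sum_{j\in J}M\int_x^{x+1/M}\phi_z(Y_j)\,\mathrm dz$. For every packing of at most $M$ balls in $\mathbb B_L$,*
$$E\int_0^1(\hat\Lambda(x)-\Lambda(x))^2\,\mathrm dx\le C\,E(\#J)\log M,$$
*with an absolute constant $C$.*

For a specimen with $M\asymp L^3$ and $E(\#J)\asymp n$, the error divided by $n$ is of order $(\log n/n)^{1/2}$. This is the rate familiar from the independent case (Groeneboom and Jongbloed, 1995).

We now turn to the estimation of $h$ for a stationary random packing of $\mathbb R^3$. Neither isotropy nor mixing is required. Fix $0<r_0<r_1<1$, $D>0$ and $\kappa\in[3,6)$. We make

**Assumption 1:** All radii lie in $[r_0,r_1]$.

**Assumption 2:** $\operatorname{Var}\big(\#\{j:|x_j|\le R,\ r_j\le t\}\big)\le DR^\kappa$ for all $R\ge1$ and $t\in[0,1]$.

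The value $\kappa=3$ corresponds to fluctuations of the Poisson order. Under Assumption 1, the variance is always $O(R^6)$. Let $\mathcal P$ be the class of laws of stationary packings that satisfy both assumptions and have $h\in\mathcal F_{\nu,\rho}$. The truncated SVD estimator is $\hat h_k=\sum_{i\le k}\sigma_i^{-1}Z_iv_i$.

**Theorem 2.3.** *Let $(q,\kappa)\ne(2,4)$ and*
$$\psi_n=n^{-2s/(2s+m+1)}+L^{-(6-\kappa)s/(s+1)}.$$

(i) *For one probe, $k=\lceil\psi_n^{-1/(2s)}\rceil$ and $L\ge4$,*
$$\sup_{\mathcal P}E\Big((N/n)^2\|\hat h_k-h\|^2\Big)\le C\psi_n,$$
*with $C$ independent of $L$. In particular, $\|\hat h_k-h\|^2=\mathcal O_P(\psi_n)$ uniformly over $\mathcal P$.*

(ii) *For any fixed number of independent probes there is $c>0$ such that, for all large $L$,*
$$\inf_{\hat h}\sup_{\mathcal P}\mathrm P\big(\|\hat h-h\|^2\ge c\psi_n\big)\ge c .$$
*The estimators may use the probes and the positions and radii of the recorded profiles.*

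*For $(q,\kappa)=(2,4)$, part* (ii) *still holds, and part* (i) *holds with an additional factor $\log n$.*

Thus the minimax rate for planes is (1.2) when $\kappa<4$, and it is slower for every $s$ when $\kappa>4$. For lines it is (1.2) exactly when $\kappa\le5+1/(2s+3)$. For planes, the Poisson variance formula also remains correct to first order.

**Proposition 2.4.** *Let $q=2$ and $\kappa<4$, and fix a law in $\mathcal P$ with $h\ne0$. Put $h_k=\sum_{i\le k}\mu_iv_i$. As $k,L\to\infty$,*
$$E\Big((N/n)^2\|\hat h_k-h_k\|^2\Big)=\frac{1+o(1)}n\sum_{i\le k}\sigma_i^{-2}\langle\mathcal Kh,u_i^2\rangle .$$

We consider two data-driven rules. The first is the weighted DP of Szkutnik (2024). Fix $\gamma>1/m$ and $\tau>0$. Let $F_\alpha$, $0<\alpha\le1$, be a filter that is left-continuous in $\alpha$ and satisfies, for $0<\lambda\le\sigma_1^2$,
$$|\lambda F_\alpha(\lambda)|\le C,\qquad \lambda^{1-\gamma}F_\alpha^2(\lambda)\le C\alpha^{-1-\gamma},\qquad \lambda^{\nu+\gamma+1}(1-\lambda F_\alpha(\lambda))^2\le C\alpha^{\nu+\gamma+1}.\tag{2.1}$$
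The last two conditions are $\gamma$-boundedness and qualification at least $\nu+\gamma+1$. Truncated SVD satisfies (2.1) for all $\nu$ and $\gamma$. Put $w=\sum_i\sigma_i^{2\gamma}u_i^2$ and $\hat\delta^2=N^{-2}\sum w(Y_j)$, and define
$$\hat\alpha=\sup\Big\{\alpha\le1:\sum_i\sigma_i^{2\gamma}(1-\sigma_i^2F_\alpha(\sigma_i^2))^2Z_i^2<\tau\hat\delta^2\Big\},\qquad \hat h_{\rm DP}=\sum_iF_{\hat\alpha}(\sigma_i^2)\sigma_iZ_iv_i.\tag{2.2}$$
If no profile is recorded, put $\hat h_{\rm DP}=0$.

The second rule replaces squared residuals by products of residuals from two probes through the same packing. Let $Z_i$ and $Z_i'$ be their coefficients and put
$$\Delta_k=\sum_{k<i\le2k}Z_iZ_i'.$$
Let $\hat k$ be the smallest $k\in\{1,2,4,\dots\}$ such that $\Delta_{k'}\le\tau k'/n$ for all powers of two $k'$ with $k\le k'\le n$. Define
$$\tilde h=\sum_{i\le\hat k}\frac{Z_i+Z_i'}{2\sigma_i}v_i .$$
Testing residuals at all finer scales is in the spirit of Lepski (1990) and Jahn (2022). Correlating two independent data sets frequency by frequency is the idea behind Fourier ring correlation (Saxton and Baumeister, 1982).

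**Theorem 2.5.** *Let $\kappa<6-q$.*

(i) *For one probe, a filter satisfying* (2.1) *and a fixed law in $\mathcal P$ with $h\neq0$,*
$$\|\hat h_{\rm DP}-h\|^2=\mathcal O_P\big(n^{-\nu/(\nu+\gamma+1)}\big).$$

(ii) *For two independent probes and any fixed $\tau>0$, uniformly over $\mathcal P$,*
$$\|\tilde h-h\|^2=\mathcal O_P\big(n^{-2s/(2s+m+1)}\big).$$

(iii) *For one probe, with $Z_i'=Z_i$ and $\tau=\log^2n$, the bound in* (ii) *holds with $n/\log^2n$ in place of $n$.*

The rate in (i) is the one proved for Poisson data in Szkutnik (2024, Theorem 2.3). The rule in (ii) uses none of $\nu,\rho,\kappa,D,r_0,r_1$, and by Theorem 2.3 its rate is exactly minimax.

## 3. Examples

*Disordered packings.* Under Assumption 1, every stationary packing with a finite range of dependence satisfies Assumption 2 with $\kappa=3$ and some $D$. This covers the Matérn I and II hard-sphere thinnings. Contacts between balls and dependence between sizes and positions are allowed.

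*A packing determined by one ball.* Place the centres at $2z+U'$, $z\in\mathbb Z^3$, with radii $G(\{\langle z,\theta\rangle+U\})$. Here $\{\cdot\}$ is the fractional part, $G$ is the quantile function of a density on $[r_0,r_1]$, and $\theta\in[0,1]^3$ is fixed. The variables $U$ and $U'$ are independent and uniform on $[0,1)$ and $[0,2)^3$. This packing is stationary and not mixing, and any one of its balls determines all the others.

Expand the count in Assumption 2 in a Fourier series in $U$, and apply Parseval's identity in $U$ and $U'$. Let $d_l$ be the distance from $l\theta$ to $\mathbb Z^3$. By (5.2) below, the variance is at most
$$CR^2+C\sum_{l\ge1}l^{-2}R^6(1+Rd_l)^{-4}\le CR^{7/2}\Big(1+\sum_{l\ge1}l^{-2}d_l^{-5/2}\Big).$$
The last series has a finite integral over $\theta$. Hence Assumption 2 holds with $\kappa=7/2$ for almost every $\theta$. Under the source condition, one section of this packing therefore gives the Poisson rate.

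*Limits of Theorem 2.1.* Take touching balls of radius $1/2$ centred on $\mathbb Z^3$, a plane $T$, and $\phi_j(y)=y^2$, so that $Q\phi_j(1/2)=1/6$. Suppose that the normal of $T$ is within $1/(20L)$ of the vertical, and that the distance of $T$ from the origin is at most $L/2$ and within $1/20$ of an integer. Then $T$ hits of order $n$ balls, each with $|t_j|\le1/10$, and so $\xi\ge cn$. This event has probability of order $1/n$. Therefore
$$E|\xi|^a\ge c\,n^{a-1}\gg n^{a/2}\qquad\text{for every }a>2,$$
and Theorem 2.1 does not extend to any higher moment.

If the normal is fixed to be vertical, the same example gives $E(\xi^2)\asymp n^2$, so the random direction is essential. Disjointness cannot be dropped either, since $M$ copies of one ball give $E(\xi^2)=M\Sigma$.

## 4. Discussion and conclusions

The two terms of $\psi_n$ have different origins. The first is the cost of seeing sections instead of balls, and it is the same as in the Poisson model. The second is the cost of having a finite specimen of a strongly fluctuating medium. The proof shows that the second term is a lower bound even for an observer who sees all the balls meeting $\mathbb B_L$ in three dimensions.

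The Poisson model is usually justified by assuming that the particles are dilute. Under Assumptions 1 and 2 with $\kappa<6-q$, its convergence rates need no such justification, provided that the probe is randomized. Poisson tail bounds are a different matter: the lattice example shows that they can fail for the section noise. For this reason, the proof of Theorem 2.5 uses only second moments and gives rates in probability.

We do not know whether one probe permits adaptation without any logarithmic loss, or whether the logarithm at $(q,\kappa)=(2,4)$ is necessary. Radii accumulating at zero are covered by Theorem 2.1 and Corollary 2.2, but not by the other results.

## 5. Proofs

Positive constants $c$ and $C$ may depend on the fixed parameters but not on $L$ or $k$. We write $\hat\chi(\omega)=\int e^{-\mathrm i\langle\omega,x\rangle}\chi(x)\,\mathrm dx$.

Let $\chi$ be bounded and vanish outside $\mathbb B_L$. The Fourier transform of $p\mapsto\int_{V+p}\chi$ on $V^\perp$ is the restriction of $\hat\chi$ to $V^\perp$ (the projection theorem, see Natterer, 1986). Plancherel's identity and averaging over $V$ give
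$$E\Big(\int_T\chi\Big)^2=C_qL^{-m}\int_{\mathbb R^3}|\hat\chi(\omega)|^2|\omega|^{-q}\,\mathrm d\omega,\tag{5.1}$$
where $C_q$ depends only on $q$. We also use the elementary bounds
$$|\hat{\mathbf 1}_{\mathbb B_R}(\omega)|\le CR^3(1+R|\omega|)^{-2},\qquad |\hat{\mathbf 1}_{\mathbb B_R}(\omega)|\ge cR^3\ \text{ for }|\omega|\le1/R,\tag{5.2}$$
and, for every $q$-dimensional flat $T'$ and $L\ge4$,
$$|T'\cap(\mathbb B_{L+2}\setminus\mathbb B_{L-2})|\le CL^{q/2}\le C\sqrt n.\tag{5.3}$$

**Proof of Theorem 2.1.** Write $\xi=\sum_j\xi^{(j)}$, where $\xi^{(j)}=\mathbf 1(j\in J)(\phi_j(Y_j)-Q\phi_j(r_j))$. Then $\Sigma=\sum_jE(\xi^{(j)})^2$.

(i) Write $T=\{x:\langle x,\mathbf e\rangle=p\}$, with $\mathbf e$ uniform on the unit sphere and $p$ uniform on $[-L,L]$, and put $t_j=p-\langle x_j,\mathbf e\rangle$. For every value of $\mathbf e$, the variable $t_j$ has density $1/(2L)$ on $(-r_j,r_j)$.

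Let $d=|x_j-x_{j'}|$. By Archimedes' theorem on spherical zones, $t_{j'}-t_j=\langle x_j-x_{j'},\mathbf e\rangle$ is uniform on $[-d,d]$. On the strip $|t_j|<r_j$, the pair $(t_j,t_{j'})$ thus has density
$$(4Ld)^{-1}\mathbf 1(|t_j-t_{j'}|\le d).$$
Disjointness means that $d\ge r_j+r_{j'}$. The density is therefore constant on $(-r_j,r_j)\times(-r_{j'},r_{j'})$. This proves the conditional independence, and hence $E(\xi^{(j)}\xi^{(j')})=0$.

(ii) We use the fact that a neutral radial charge has no field outside its support. This screening argument is familiar from the theory of Coulomb systems (Lieb and Lebowitz, 1972).

The integral over $T$ of $(r_j^2-|x-x_j|^2)_+^l$ is a positive multiple of $(r_j^2-|t_j|^2)_+^{l+1/2}$. By the Weierstrass theorem, the latter functions with $l=2,3,\dots$ span a dense subspace of the radial functions in $L^2(\{|t_j|<r_j\})$. The members of this span with zero integral are then dense among the radial functions with zero integral. Both sides of the claimed inequality are continuous in $L^2$. We may thus assume that $\xi^{(j)}=\int_T\chi_j$, where $\chi_j$ is a finite combination of the above powers and $\int\chi_j=0$.

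Define
$$W_j(x)=\frac{x-x_j}{4\pi|x-x_j|^3}\int_{B(x_j,|x-x_j|)}\chi_j .$$
This is a Lipschitz gradient field with divergence $\chi_j$, and it vanishes outside $B(x_j,r_j)$. Put $W=\sum W_j$ and $\chi=\sum\chi_j$. Since $W$ is a gradient, $|\hat\chi(\omega)|=|\omega||\hat W(\omega)|$. By (5.1) and the Fourier expression for the $H^{1/2}$ seminorm (Di Nezza et al., 2012, Proposition 3.4),
$$E(\xi^2)=\frac{C_1}{L^2}\int|\omega||\hat W(\omega)|^2\,\mathrm d\omega=\frac{C_1'}{L^2}\iint\frac{|W(x)-W(x')|^2}{|x-x'|^4}\,\mathrm dx\,\mathrm dx'.$$
The same identity, with the same constant, holds for each $\xi^{(j)}$ and $W_j$. For given $x$ and $x'$, at most two of the differences $W_j(x)-W_j(x')$ are nonzero, because the balls are disjoint. Hence
$$|W(x)-W(x')|^2\le2\sum_j|W_j(x)-W_j(x')|^2,$$
and integration completes the proof. □

**Proof of Corollary 2.2.** Let $\psi_x(y)=\frac2\pi(y^2-x^2)^{-1/2}\mathbf 1(y>x)$. Direct integration gives $Q\psi_x(r)=r^{-1}\mathbf 1(r>x)$. Since $\phi_x=x\psi_x+\int_x^1\psi_z\,\mathrm dz$, we get $Q\phi_x(r)=\mathbf 1(r>x)$.

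Let bars denote averages over $[x,x+1/M]$. From $\phi_x(y)\le C(y-x)^{-1/2}\mathbf 1(y>x)$ we obtain $\bar\phi_x^2(y)\le C\min\{M,(y-x)^{-1}\}\mathbf 1(y>x)$. Thus $\int_0^1\bar\phi_x^2(y)\,\mathrm dx\le C\log M$, and Theorem 2.1 gives
$$E\int_0^1(\hat\Lambda-\bar\Lambda)^2\le C\,E(\#J)\log M.$$
Finally, $|\bar\Lambda-\Lambda|\le\#J$ and $\int_0^1|\bar\Lambda-\Lambda|\le\#J/M\le1$, so $\int_0^1(\bar\Lambda-\Lambda)^2\le\#J$. □

From now on, $L\ge4$ and the law of the packing belongs to $\mathcal P$. Theorem 2.1 is applied conditionally on the packing. By Assumption 1, $\mathbb B_L$ contains at most $CL^3$ balls, and the $u_i$ are uniformly bounded on $[0,r_1]$. By the Cauchy–Schwarz inequality, $\int_If\le C|I|^{1/2}$ for every interval $I$.

Define the signed measure
$$\Gamma(I)=\#\{j\in J:r_j\in I\}-N\int_Ir^mf(r)\,\mathrm dr .$$
By (1.1),
$$\zeta_i:=N(Z_i-\sigma_i\mu_i)=\xi_i+\eta_i+\varepsilon_i,\tag{5.4}$$
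where
$$\xi_i=\sum_{j\in J}\big(u_i(Y_j)-Qu_i(r_j)\big),\qquad\eta_i=\sigma_i\int r^{-m}v_i(r)\,\Gamma(\mathrm dr),$$
and $\varepsilon_i$ is the sum of $u_i(Y_j)$ over the recorded balls that are not contained in $\mathbb B_L$.

**Lemma 5.1.** *Let $\beta=\frac12\big(1-\frac q{6-\kappa}\big)$. For every interval $I\subset[0,1]$,*
$$E\big(\Gamma(I)^2\big)\le Cn\times\begin{cases}|I|^\beta,&\kappa<6-q,\\ \log L,&\kappa=6-q,\\ L^{\kappa-6+q},&\kappa>6-q.\end{cases}$$

*Proof.* Consider the bounded stationary field
$$\chi_I=\sum_{j:\,r_j\in I}c_mr_j^m|\mathbb B_{r_0}|^{-1}\mathbf 1_{B(x_j,r_0)} .$$
Its mean is $c_m\int_Ir^mf$. Let $S_I$ be the spectral measure of $\chi_I-E\chi_I$. Its total mass is $\operatorname{Var}\chi_I(0)\le C|I|^{1/2}$.

The integral $\int_{\mathbb B_R}\chi_I$ is an average, over translates of $\mathbb B_R$, of counts of centres weighted by $c_mr^m\mathbf 1_I(r)$. This weight has uniformly bounded variation, so it is a signed mixture of the functions $\mathbf 1(r\le t)$ with bounded total mass. Stationarity, Assumption 2 and Minkowski's inequality give
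$$\int|\hat{\mathbf 1}_{\mathbb B_R}|^2\,\mathrm dS_I=\operatorname{Var}\int_{\mathbb B_R}\chi_I\le CR^\kappa,\qquad R\ge1.$$
Together with (5.2) and the bound on the total mass, this yields
$$S_I(|\omega|\le t)\le C\min\{t^{6-\kappa},|I|^{1/2}\},\qquad t>0.\tag{5.5}$$

For $R\in\{L-2,L\}$, let $X_R=\int_{T\cap\mathbb B_R}(\chi_I-E\chi_I)$. By (5.1),
$$E(X_R^2)=C_qL^{-m}\iint|\hat{\mathbf 1}_{\mathbb B_R}(\omega'-\omega)|^2|\omega'|^{-q}\,\mathrm d\omega'\,S_I(\mathrm d\omega).$$
By (5.2), $|\hat{\mathbf 1}_{\mathbb B_R}|^2\le CR^6\sum_{l\ge0}2^{-4l}\mathbf 1_{\mathbb B_{2^l/R}}$. The average of $|\omega'|^{-q}$ over a ball of radius $t$ about $\omega$ is at most $C\max\{|\omega|,t\}^{-q}$. Hence the inner integral is at most $CL^3\min\{|\omega|^{-q},L^q\}$, and
$$E(X_R^2)\le Cn\int_{1/L}^\infty t^{-q-1}S_I(|\omega|\le t)\,\mathrm dt .$$
By (5.5), this satisfies the bound in the lemma in each of the three cases.

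It remains to compare $\Gamma(I)$ with $X_R$. Let $\chi_I^L$ be the part of $\chi_I$ that comes from the balls contained in $\mathbb B_L$. The contribution of such a ball to $\int_T\chi_I^L$ vanishes unless $j\in J$. For $j\in J$, it is a bounded function of $Y_j$ with mean one under $Q(r_j,\cdot)$. Theorem 2.1 gives
$$E\Big(\int_T\chi_I^L-\#\{j\in J:r_j\in I\}\Big)^2\le Cn|I|^{1/2}.$$
Moreover, $\chi_I\mathbf 1_{\mathbb B_{L-2}}\le\chi_I^L\le\chi_I\mathbf 1_{\mathbb B_L}$. By (5.3),
$$X_{L-2}-C\sqrt n\,|I|^{1/2}\le\int_T\chi_I^L-N\int_Ir^mf\le X_L .$$
Since $\beta<1/2$, these estimates prove the lemma. □

**Lemma 5.2.** *For all $i,k\ge1$,*

(a) $E(\xi_i^2)\le Cn$,

(b) $E\sum_{i\le k}\sigma_i^{-2}\eta_i^2\le Ck^2\sup_{|I|\le1/k}E(\Gamma(I)^2)$,

(c) $E\sum_{i\le k}\varepsilon_i^2\le C(k\sqrt n+n\sqrt k)$.

*Proof.* Part (a) follows from Theorem 2.1 and the boundedness of the $u_i$.

(b) The sum is the supremum of $(\int\psi\,\mathrm d\Gamma)^2$ over $\psi=r^{-m}\sum_{i\le k}a_iv_i$ with $\sum a_i^2=1$. Such functions satisfy
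$$\int_{r_0}^{r_1}\psi^2\le C,\qquad\int_{r_0}^{r_1}(\psi')^2\le Ck^2.$$
In the SLW problem, the second bound follows from the orthogonality of the cosines. In Wicksell's problem, the polynomials $p_i=\sqrt iP^{0,1}_{i-1}$ satisfy
$$\tfrac12\int_{-1}^1p_i'p_l'\,(1-z^2)(1+z)\,\mathrm dz=(i^2-1)\delta_{il},$$
and the weight is bounded below on the relevant compact interval.

Split $(r_0,r_1]$ into $k$ equal intervals $I=(a,a']$. On each of them,
$$\int_I\psi\,\mathrm d\Gamma=\psi(a')\Gamma(I)-\int_I\psi'(r)\Gamma((a,r])\,\mathrm dr,\qquad\psi(a')^2\le C\int_I\big(k\psi^2+k^{-1}(\psi')^2\big).$$
Summation and the Cauchy–Schwarz inequality give
$$\Big(\int\psi\,\mathrm d\Gamma\Big)^2\le Ck\sum_I\Gamma(I)^2+Ck^2\sum_I\int_I\Gamma((a,r])^2\,\mathrm dr .$$
The right-hand side does not depend on $\psi$, and taking expectations proves (b).

(c) Let $J^\partial$ index the hit balls that meet the boundary of $\mathbb B_L$. They lie in the shell in (5.3), within distance 2 of $T$. Comparing volumes gives $\#J^\partial\le C\sqrt n$.

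For lines, $E(\#J^\partial)\le CL^2\cdot L^{-2}=C$. Thus $E(\varepsilon_i^2)\le CE(\#J^\partial)^2\le C\sqrt n$.

For planes, put $K_k(y,y')=\sum_{i\le k}u_i(y)u_i(y')$. Then
$$\sum_{i\le k}\varepsilon_i^2\le\sum_{j,j'\in J^\partial}|K_k(Y_j,Y_{j'})|.\tag{5.6}$$
Since $u_i(\cos\vartheta)=\sin(2i\vartheta)/\sin\vartheta$, the Dirichlet kernel bound gives $|K_k(y,y')|\le C\min\{k,|y-y'|^{-1}\}$ on $[0,r_1]^2$. Also, $Q(r,I)\le C|I|^{1/2}$ for intervals $I$ and $r\ge r_0$. Therefore $\int|K_k(y,y')|Q(r,\mathrm dy')\le C\sqrt k$.

The law of $T$ is at most $1+2/L$ times the law of a probe through $\mathbb B_{L+2}$, and this larger ball contains all the balls in (5.6). Apply Theorem 2.1(i) to that probe. The off-diagonal terms contribute at most $Cn\sqrt k$ to the expectation, and the diagonal terms at most $Ck\sqrt n$. □

**Lemma 5.3.** *Let $\kappa<6-q$. Then $E\sum_{i\le k}\zeta_i^2\le Cnk$ for all $k$. If primes refer to a second, independent probe through the same packing, then*
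$$E\Big|\sum_{k<i\le2k}\zeta_i\zeta_i'\Big|\le Cnk^{1-\beta/2},\qquad k\le n.$$

*Proof.* Lemmas 5.1 and 5.2(b) give $E(\eta_1^2)\le Cn$ and
$$E\sum_{k<i\le2k}\eta_i^2\le Cnk^{2-m-\beta}\le Cnk^{1-\beta}.$$
Summing over dyadic blocks and using Lemma 5.2(a),(c) proves the first claim.

For $k\le n$, the last bound also holds for $\eta_i+\varepsilon_i$. By the Cauchy–Schwarz inequality, it remains to bound $E|\sum_{k<i\le2k}\xi_i\xi_i'|$.

Put $\phi=\sum_{k<i\le2k}\xi_iu_i$. We claim that $r^mQ(\phi^2)(r)\le C\sqrt k\|\phi\|^2$ for $r\le r_1$. For lines, the left-hand side equals $2\int_0^r\phi^2\,\mathrm d\mu_Y$. For planes, it equals $\int_0^r\phi^2(\sqrt{r^2-t^2})\,\mathrm dt$. On $t\le k^{-1/2}$, use $\phi^2\le Ck\|\phi\|^2$. On $t>k^{-1/2}$, substitute $y=\sqrt{r^2-t^2}$ and use $|\mathrm dt/\mathrm dy|\le\sqrt k$. This proves the claim.

Now condition on the packing and the first probe, and apply Theorem 2.1 to the second probe with $\phi_j=\phi$. We obtain
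$$E\Big(\sum_{k<i\le2k}\xi_i\xi_i'\Big)^2\le Cn\sqrt k\,E\|\phi\|^2\le Cn^2k^{3/2}.$$
Since $3/4\le1-\beta/2$, the second claim follows. □

**Proof of Theorem 2.3(i).** Suppose first that $\kappa\ne6-q$. By (5.4), the source condition, $N\le3n/2$ and Lemmas 5.1 and 5.2,
$$E\Big((N/n)^2\|\hat h_k-h\|^2\Big)\le C\big(k^{-2s}+k^{m+1}/n+k^2L^{\kappa-6}\big).$$
For the stated $k$, each term is at most $C\psi_n$. If $\kappa=6-q$, the last term is replaced by $k^2\log L/n$. For $q=1$ this is at most $Ck^3/n$, because $k$ grows like a power of $n$. For $q=2$ it gives the additional logarithm. □

**Proof of Proposition 2.4.** By Theorem 2.1(i) and stationarity,
$$E(\xi_i^2)=n\int(1-r/L)^3\,r\big\{Q(u_i^2)(r)-(Qu_i(r))^2\big\}f(r)\,\mathrm dr .$$
By the Riemann–Lebesgue lemma, $Qu_i(r)\to0$ boundedly, and $\int rQ(u_i^2)f=\langle\mathcal Kh,u_i^2\rangle$ has a positive limit. Hence $\sum_{i\le k}\sigma_i^{-2}E(\xi_i^2)$ is asymptotically equal to $n\sum_{i\le k}\sigma_i^{-2}\langle\mathcal Kh,u_i^2\rangle$, which is of order $nk^2$. The corresponding sums for $\eta_i$ and $\varepsilon_i$ are $o(nk^2)$ by Lemmas 5.1 and 5.2. The result follows from (5.4) and the Cauchy–Schwarz inequality. □

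**Proof of Theorem 2.3(ii).** We construct a family of packings and then obtain each term of $\psi_n$ separately.

*The packings.* Take the sites of a uniformly shifted lattice $4\mathbb Z^3$, and occupy each site with a small probability $p_0$. At an occupied site put a ball whose centre is displaced according to the density $\varphi(x)\propto(1-|x|^2)_+^4$ and whose squared radius has density $\Phi$. All these choices are independent. Each ball lies within distance 2 of its site, so this is a stationary packing, with $f(r)=p_0r\Phi(r^2)/32$.

Given the shift, the count in Assumption 2 has variance at most $Cp_0R^3$. Its conditional mean is a periodic function of the shift. The Fourier coefficient of this function at $\omega\in(\pi/2)\mathbb Z^3$ is bounded by $p_0|\hat{\mathbf 1}_{\mathbb B_R}(\omega)|$. By (5.2), its variance is at most $Cp_0^2R^2$, as in Kendall (1948). Thus Assumption 2 holds for small $p_0$.

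Fix a probability density $\Phi_0\in C_c^\infty(r_0^2,r_1^2)$ that is positive on a compact interval $I_0$ of length $\ell>0$. Fix a nonzero $H\in C_c^\infty(0,\ell)$ with zero integral. Split $I_0$ into $k$ equal intervals with left endpoints $z_l$, and put
$$H_l(z)=k^{-s}H(k(z-z_l)),\qquad\Phi_a=\Phi_0+\sum_{l\le k}a_lH_l,\qquad a\in\{0,1\}^k .$$
For large $k$ these are densities, uniformly bounded below on a fixed neighbourhood of $I_0$. Let $h_a$ be the corresponding signals. Then
$$\|h_a-h_{a'}\|^2\asymp p_0^2k^{-2s-1}\sum_l|a_l-a_l'|.\tag{5.7}$$

By the sine and Jacobi equations, the $v_i$ are eigenfunctions of a symmetric second-order differential operator whose coefficients are smooth on $(0,1)$, with eigenvalues of order $i^2$. Integration by parts and Bessel's inequality give
$$\sum_ii^{4j}\langle h_a-h_0,v_i\rangle^2\le C_jp_0^2k^{4j-2s},\qquad j=0,1,\dots.$$
By Hölder's inequality, $\sum_ii^{2s}\langle h_a-h_0,v_i\rangle^2\le Cp_0^2$. The same argument applies to $h_0$. Hence all these packings belong to $\mathcal P$ when $p_0$ is small.

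*The first term.* Let $k=\lceil n^{1/(2s+m+1)}\rceil$, and let $a$ and $a'$ differ only in coordinate $l$. We give the observer additional information, namely the shift and the set of occupied sites. Only the sites in $\mathbb B_{L+2}$ within distance 2 of a probe can contribute to the data.

For a site within distance 2 of two or more probes, reveal the whole ball. The expected number of such occupied sites is at most $Cp_0nL^{-m}$. Each contributes at most $Ck^{-2s-1}$ to the Kullback–Leibler divergence. Since $k\le CL$, their total contribution is at most $Cp_0nk^{-2s-1-m}\le Cp_0$.

Now consider a site near exactly one probe $T$, and move the origin to this site. Write the centre as $x+t$, with $x\in T$ and $t\in V^\perp$, so that $|t|\le3$. Reveal $x$ and $z=r^2-|t|^2$. They determine the profile, if there is one. The pair $(x,z)$ ranges over a bounded set and has density
$$g_a(x,z)=\int_{V^\perp}\Phi_a(z+|t|^2)\varphi(x+t)\,\mathrm dt .$$
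We claim that
$$\varphi(x+t)^2+|\nabla\varphi(x+t)|^2\le Cg_a(x,z)\qquad\text{whenever }z+|t|^2\in I_0.\tag{5.8}$$
Indeed, with $d=(1-|x+t|^2)_+$, the left-hand side is at most $Cd^6$. The integrand defining $g_a$ is at least $cd^4$ on an $m$-dimensional ball of radius $cd$ about $t$. Hence $g_a\ge cd^{4+m}\ge cd^6$.

In polar coordinates,
$$|g_a-g_{a'}|(x,z)=\Big|\int_0^\infty H_l(z+v)A(v)\,\mathrm dv\Big|,\qquad A(v)=\tfrac12v^{m/2-1}\int_{S^{m-1}}\varphi(x+\sqrt v\,\mathbf e)\,\mathrm d\mathbf e .$$
By (5.8), $|A(v)|\le Cv^{m/2-1}\sqrt{g_a}$ and $|A'(v)|\le Cv^{m/2-2}\sqrt{g_a}$ when $z+v\in I_0$. The difference vanishes for $z>z_l+1/k$. Using the bound on $A$ near $z_l$, and the bound on $A'$ together with $\int H_l=0$ elsewhere, we get
$$|g_a-g_{a'}|\le Ck^{-s}\sqrt{g_a}\times\begin{cases}k^{-m/2},&|z-z_l|\le1/k,\\ k^{-2}(z_l-z)^{m/2-2},&z<z_l-1/k.\end{cases}$$
Therefore $\int(g_a-g_{a'})^2/g_a\le Ck^{-2s-m-1}$. The expected number of occupied sites of this kind is at most $Cp_0n$.

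The total Kullback–Leibler divergence is thus at most $Cp_0$, which is below $1/2$ for small $p_0$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $a$ has expected Hamming error at least $k/4$ for some $a$. For that $a$, the error is at least $k/8$ with probability at least $1/8$. Apply this to the index of the $h_a$ nearest to $\hat h$. By (5.7), $\|\hat h-h_a\|^2\ge ck^{-2s}$ with probability at least $1/8$.

*The second term.* Now let $k=\lceil L^{(6-\kappa)/(2s+2)}\rceil$. Let $\mathrm P_0$ be the law of the packing with density $\Phi_0$. To define $\mathrm P_1$, take an independent, uniformly shifted grid of cubes of side $8L$, and toss a fair coin for each cube. At all sites in the cube use $\Phi_0$ if the coin shows tails and $\Phi_0+\sum_lH_l$ if it shows heads. This packing is stationary. Its signal $h_*$ belongs to $\mathcal F_{\nu,\rho}$ by convexity, and $\|h_*-h_0\|^2\ge ck^{-2s}$.

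The distribution functions of the two densities differ by at most $Ck^{-s-1}$. The numbers of sites of $\mathbb B_{R+1}$ in the individual cubes have sum of squares at most $CR^3\min\{R,L\}^3$. The coins therefore add at most
$$Cp_0^2k^{-2s-2}R^3\min\{R,L\}^3\le Cp_0^2k^{-2s-2}L^{6-\kappa}R^\kappa\le Cp_0^2R^\kappa$$
to the earlier variance bound. Hence $\mathrm P_1\in\mathcal P$ for small $p_0$.

With probability at least $1/16$, the ball $\mathbb B_{L+2}$ lies in a single cube whose coin shows tails. Thus $\mathrm P_1\ge\mathrm P_0/16$ on all events determined by the probes and the balls meeting $\mathbb B_L$. Under one of the two laws, any estimator must then have error at least $\|h_*-h_0\|/2$ with probability at least $1/17$. The larger of the two lower bounds is of order $\psi_n$. □

**Proof of Theorem 2.5.** Write $\theta_i=\sigma_i\mu_i$ and $e_i=Z_i-\theta_i=\zeta_i/N$. Recall that $N/n$ and $n/N$ are bounded in probability.

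(i) Once the noise is controlled, the argument follows Szkutnik (2024). Put $|x|_\gamma^2=\sum\sigma_i^{2\gamma}x_i^2$, and let $G_\alpha$ multiply the $i$th coordinate by $1-\sigma_i^2F_\alpha(\sigma_i^2)$. Since $m\gamma>1$, Lemma 5.3 and summation over dyadic blocks give $|e|_\gamma^2=\mathcal O_P(1/n)$. By dominated convergence over the blocks, $|G_\alpha e|_\gamma^2=o_P(1/n)$ along any deterministic sequence $\alpha\to0$.

Let $M'=\mathcal O_P(n)$ be the number of recorded profiles. The boundedness of $w$ on $[0,r_1]$ and the Cauchy–Schwarz inequality give
$$\sigma_1^{2\gamma}Z_1^2/M'\le\hat\delta^2\le CM'/N^2 .$$
Here $Z_1\to\sigma_1\mu_1$ in probability, and $\mu_1>0$ because $v_1>0$, $h\ge0$ and $h\ne0$. Hence $n\hat\delta^2$ and its reciprocal are bounded in probability.

By (2.1), $|G_\alpha\theta|_\gamma^2\le C\alpha^{\nu+\gamma+1}$. The inequality in (2.2) therefore holds at $\alpha=(c/n)^{1/(\nu+\gamma+1)}$ with probability arbitrarily close to one, if $c$ is small and $n$ is large. Thus $1/\hat\alpha=\mathcal O_P(n^{1/(\nu+\gamma+1)})$, and
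$$\sum_iF^2_{\hat\alpha}(\sigma_i^2)\sigma_i^2e_i^2\le C\hat\alpha^{-1-\gamma}|e|_\gamma^2=\mathcal O_P\big(n^{-\nu/(\nu+\gamma+1)}\big).$$
Left-continuity and Fatou's lemma give $|G_{\hat\alpha}Z|_\gamma^2\le\tau\hat\delta^2$, so that $|G_{\hat\alpha}\theta|_\gamma^2=\mathcal O_P(1/n)$. By Hölder's inequality and the source condition,
$$\sum_i(G_{\hat\alpha}\mu)_i^2\le C\big(|G_{\hat\alpha}\theta|_\gamma^2\big)^{\nu/(\nu+\gamma+1)}.$$
The last two displays prove (i).

(ii), (iii) Write $|x|_k^2=\sum_{k<i\le2k}x_i^2$ and $k_*=(n/\tau)^{1/(2s+m+1)}$. For $k\ge k_*$,
$$|\theta|_k^2\le Ck^{-2s-m}\le C\,\frac{\tau k}n\,\frac{k_*}k .$$
Fix $\epsilon>0$ and let $\Omega=\{N\ge\epsilon n,\ N'\ge\epsilon n\}$. Its probability does not depend on $L$ and tends to one as $\epsilon\to0$. Expand $\Delta_k$ and apply Lemma 5.3. For $k_*\le k\le n$,
$$\frac n{\tau k}E\big(|\Delta_k|\mathbf 1_\Omega\big)\le C_\epsilon\big((k_*/k)^{1/2}+b_k\big),$$
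where $b_k=k^{-\beta/2}$ in case (ii) and $b_k=1/\log^2n$ in case (iii).

For $A\ge1$, let $K$ be the smallest power of two with $K\ge Ak_*$. Then $K\le n$ for large $n$. Markov's inequality and summation over the powers of two in $[K,n]$ give
$$\mathrm P(\hat k>K,\ \Omega)\le C_\epsilon\big(A^{-1/2}+o(1)\big).$$

Suppose that $\hat k\le K$. For every power of two $k\in[\hat k,K)$, the inequality $\Delta_k\le\tau k/n$ implies
$$|\theta|_k^2\le2\tau k/n+3\big(|e|_k^2+|e'|_k^2\big).$$
Splitting the error at $\hat k$ and $K$, we obtain
$$\|\tilde h-h\|^2\le CK^m\sum_{i\le K}\big(e_i^2+(e_i')^2\big)+C\tau K^{m+1}/n+CK^{-2s}.$$
By Lemma 5.3, the right-hand side is $\mathcal O_P(k_*^{-2s})$. All these bounds are uniform over $\mathcal P$. Choosing first $\epsilon$ small and then $A$ large completes the proof. □
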